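# A Sharp Smoothness Threshold for Exact Fixed-Time Identification of Disturbed Single-Input Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under disturbances, fixed-time model reference adaptive control guarantees only that the parameter error enters a neighborhood of the origin. This article determines when that neighborhood can be removed. The plant is linear, controllable, single-input and of order $n$, with measured state, known input vector, and an unknown exogenous disturbance of Sobolev class $H^s$. With bounded inputs and noise-free measurements, the state matrix can be recovered exactly, with probability one and in any prescribed time, if and only if $s\ge n-\frac12$. The condition becomes $s>n$ if randomization is forbidden, and $s\ge n-1$ for randomized inputs that are merely integrable. The construction adds an arbitrarily small probing signal of unbounded bandwidth to the control. The lower bounds cover every well-posed causal feedback. For a fixed input bound and a bounded set of matched plants, we also find the minimax error, up to constants, under measurement noise and under disturbances that are only bounded.

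## 1 Introduction

Indirect Model Reference Adaptive Control (MRAC) computes its feedback gain from an estimate of the plant [1]. Classical update laws need persistent excitation for this estimate to converge. Filters with memory reduce the requirement to interval excitation (IE) [2], and fixed-time (FxT) designs [3] make the convergence time independent of the initial error. Under a bounded disturbance, such estimators guarantee convergence only to a residual set [4]. In particular, Paul, Nath, Kar, Efimov and Ushirobira [5] propose an FxT MRAC scheme under IE, designed to reach a neighborhood proportional to the disturbance amplitude. They note that little is known about how disturbances affect parameter convergence in this setting.

A residual error is familiar from worst-case identification, where the disturbance can imitate a change of plant [6]. The same mechanism limits experiments for data-driven stabilization [7]. Exact recovery from a finite record is known without disturbances [8], and for structured disturbances that a known operator annihilates [9]. Randomized inputs give consistent estimates under almost arbitrary noise as the observation time tends to infinity [10, 11]. These results do not decide whether exact recovery is possible in a fixed time when the disturbance has no model.

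The closest work we know is in spatial statistics. Datta and Stein [12] study a static regression between Gaussian random fields on a bounded domain. In one dimension, under a condition on the cross-covariance, local differencing recovers the slope when the regressor is less than half a derivative smoother than the confounder. For standard covariance families, they prove this condition necessary apart from the boundary case. A similar gain of half a derivative appears in randomized quadrature [13]. In our problem, the disturbance is an arbitrary deterministic function and the regressor is the state of an unknown plant. The input has to be designed, and a converse has to cover all feedback laws.

The main contributions are the following. Here $p\in[1,\infty]$ is the integrability exponent of the input, and $q=\min\{p,2\}$.

- A small random probe is constructed that recovers $AB,\dots,A^kB$ almost surely, in any prescribed time, from noise-free measurements under each fixed disturbance in $H^{k-1/q}$. For $k=n$ it recovers $A$.
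- This threshold is proved optimal among all well-posed causal schemes with $L^p$ inputs, even for matched plants and small matched disturbances. For $p>1$, deterministic schemes succeed exactly when $s>k-1/q+\frac12$. The randomized threshold for $k=n$ also governs exact model matching.
- For $p>1$, a fixed input bound and a bounded set of matched plants, the minimax error under measurement noise is found up to constants. For bounded inputs and small disturbances that are only bounded, the optimal disturbance gain is of order $T^{-n}$ for settling times $T\le1$.

We use modulating functions [14] as instrumental variables, the random signs of [10, 11], and the two-point method for lower bounds [15]. Removing a smooth nuisance by high-order differencing, and using Gaussian measures for the converse, are also the ideas of [12].

Section 2 gives the preliminaries and formulates the problem. Section 3 constructs the identifier, and Section 4 gives the lower bounds and minimax rates. Section 5 treats the second-order plant of [5], and Section 6 concludes. The main proofs are in the Appendix.

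*Notation:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\|\cdot\|_p$ the norm of $L^p(0,T)$. For $s\ge0$, we put $\|f\|_{H^s(\mathbb R)}^2=\int(1+\omega^2)^s|\hat f(\omega)|^2d\omega$, where $\hat f$ is the Fourier transform. The space $H^s$ consists of the restrictions to $(0,T)$, each identified with its extension of least norm. The Hölder space on $[0,T]$ is $C^\gamma$, and $C^\gamma\subset H^s$ for $\gamma>s$. We write $\operatorname{osc}(f,h)$ for the supremum of $|f(t)-f(t')|$ over $t,t'\in[0,T]$ with $|t-t'|\le h$. Constants $C$ may change from line to line, and $\asymp$ denotes bounds in both directions with positive constants.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

For $\alpha>0$, let
$$\mathcal I^\alpha f(t)=\frac1{\Gamma(\alpha)}\int_0^t(t-\tau)^{\alpha-1}f(\tau)\,d\tau,$$
and let $\mathcal I^0$ be the identity.

**Lemma 1** ([16, §§2–3]). *On $[0,T]$, the following hold.*

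1. *$\mathcal I^\alpha\mathcal I^{\alpha'}=\mathcal I^{\alpha+\alpha'}$ on $L^1$.*
2. *If $0<\gamma<1$ and $\gamma+\alpha$ is not an integer, then $\mathcal I^\alpha$ maps $\{f\in C^\gamma:f(0)=0\}$ boundedly into $C^{\gamma+\alpha}$.*
3. *For $1\le q\le2$, the map $\mathcal I^\alpha:L^q\to L^2$ is bounded if $\alpha>\frac1q-\frac12$. If $q>1$, it is also bounded for $\alpha=\frac1q-\frac12$.*

**Lemma 2.** *Let $W$ be a standard Brownian motion for a filtration $(\mathcal F_t)$, let $\xi$ be $\mathcal F_0$-measurable, and let $\beta$ be progressively measurable with paths in $L^2$. If $\mathbb P(\|\beta\|_2>\frac15)\le\frac1{10}$, then the laws of $(\xi,W)$ and $(\xi,W+\mathcal I^1\beta)$ have total variation distance at most $\frac15$.*

This is a standard consequence of Girsanov's theorem [17, §3.5]. Let $\tilde\beta$ equal $\beta$ until $\int_0^t\beta^2$ reaches $\frac1{25}$, and zero afterwards. Under the measure $\mathbb Q$ with density $\exp(-\int\tilde\beta\,dW-\frac12\int\tilde\beta^2)$, the pair $(\xi,W+\mathcal I^1\tilde\beta)$ has the original law of $(\xi,W)$. The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\frac12\mathbb E\|\tilde\beta\|_2^2\le\frac1{50}$, so Pinsker's inequality [15] bounds their distance by $\frac1{10}$. Replacing $\tilde\beta$ by $\beta$ costs at most another $\frac1{10}$.

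### 2.2 Problem Formulation

Consider the plant and reference model of [5], with measurement $y$:
$$\dot x=Ax+Bu+d,\qquad y=x+\eta,\qquad \dot x_m=A_mx_m+Br. \tag{1}$$
Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R$, the reference $r$ is continuous, and $A$ is unknown. The pair $(A_m,B)$ is known and controllable. The measurement noise $\eta$ is continuous, and is zero unless stated otherwise.

The plants satisfying the matching condition form the set
$$\mathcal A=\{A_m-BK^\top:K\in\mathbb R^n\}.$$
All of them are controllable. The identifier of Section 3 does not need the matching condition, while the lower bounds hold within $\mathcal A$. A disturbance is called *matched* if it takes values in the span of $B$.

**Definition 1.** A *scheme* consists of a random seed $\xi$, a control law generating $u$ causally from $y$ and $\xi$, and an estimate that is a measurable function of the data $(\xi,y,u)$ on $[0,T]$. The closed loop must be well posed. That is, for every $A\in\mathcal A$, initial state, $d\in L^2$, admitted noise and seed, it has a unique solution, which depends measurably on these quantities and causally on $d$ and $\eta$. A scheme is *of class $L^p$* if it always produces $u\in L^p(0,T)$, and *deterministic* if it does not use the seed.

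The signals $d$ and $\eta$ are exogenous. They may be chosen with full knowledge of the scheme, but not of the realized seed.

**Definition 2.** A scheme *identifies $F(A)$ exactly against $H^s$* if, for each $A\in\mathcal A$, $x(0)\in\mathbb R^n$ and $d\in H^s$, its estimate equals $F(A)$ with probability one.

The time $T$ is thus independent of the plant, the initial state and the size of the disturbance. Our objective is to decide when such a scheme exists. The answer involves the numbers
$$q=\min\{p,2\},\qquad s_k=k-\frac1q,\qquad 1\le k\le n. \tag{2}$$

## 3 Exact Fixed-time Identification of Plant Parameters

The design for bounded inputs is motivated as follows. An input pulse of width $h$ reveals $A^kB$ in $\dot x$ at order $h^k$, while an $H^s$ disturbance contributes order $h^s$ at that scale. Averaging about $1/h$ pulses with random signs gains a factor $h^{1/2}$. The two effects balance at $s=k-\frac12$. In that case we also randomize $h$, since a fixed disturbance cannot spend its whole norm on every scale.

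Fix $k$, $s$, an integer $m\ge k+s$, and a nonzero function $b\in C_c^\infty(0,1)$. Define the modulating functions
$$g_i=(-1)^ib^{(m+i)},\qquad 1-k\le i\le k+1 .$$
Their Fourier transforms show that they are linearly independent. Their span therefore contains a pulse $\varphi$ with $\int\varphi g_0=1$ and $\int\varphi g_i=0$ for $0<|i|\le k-1$.

Take a window $[t_0,t_0+\ell]\subset[0,T]$, a level $\rho>0$, and a width $h=\ell2^{-J}$ with an integer $J\ge1$. Choose the number and amplitude of the pulses as
$$(N,a)=\begin{cases}(\ell/(2h),\ \rho),&p\ge2,\\ (1,\ \rho(\ell/h)^{1/p}),&p<2.\end{cases}$$
In both cases,
$$a\ge\rho,\qquad a^2N\ge\tfrac12\rho^2(\ell/h)^{2/q}. \tag{3}$$

Draw independent uniform signs $\kappa_1,\dots,\kappa_N$, and an independent offset $\tau$ uniform on $[0,\ell/(2N)]$. With $\tau_\nu=t_0+(\nu-1)\ell/N+\tau$, define the *burst* $v$ and the correlations of a signal $f$ by
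$$v(t)=a\sum_{\nu=1}^N\kappa_\nu\varphi\Big(\frac{t-\tau_\nu}h\Big),\qquad [f]_i=\frac1{aNh}\sum_{\nu=1}^N\kappa_\nu\int f(t)\,g_i\Big(\frac{t-\tau_\nu}h\Big)dt .$$
The pulses have disjoint supports inside the window, and $\|v\|_p\le\rho\ell^{1/p}\max|\varphi|$. By the choice of $\varphi$ and integration by parts,
$$[v]_0=1,\qquad [v]_i=0\quad(0<|i|\le k-1),\qquad [f]_{i+1}=h[\dot f]_i, \tag{4}$$
where the last identity holds for absolutely continuous $f$.

Apply $u=u_0+v$, where $u_0$ is the nominal control. Without differentiating the measurement, form the matrices
$$X=\big([y]_j\big)_{j=1}^k,\qquad Y=\big(h^{-1}[y]_{j+1}-B[u]_j\big)_{j=1}^k,\qquad U=\big([u]_{j-l}\big)_{l,j=1}^k,$$
in which $j$ indexes the columns. With $\Lambda=\operatorname{diag}(h,\dots,h^k)$, set
$$P=X(\Lambda U)^{-1},\qquad Q=Y(\Lambda U)^{-1}, \tag{5}$$
and put $P=Q=0$ if $U$ is singular. For the analysis, define
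$$\mathcal C_k=\begin{bmatrix}B&AB&\cdots&A^{k-1}B\end{bmatrix},\qquad Z=h^{-k}\max_i\big(|[d]_i|+h^{-1}|[\eta]_i|\big).$$

**Lemma 3.** *We have $\|U-I_k\|\le C\rho^{-1}\operatorname{osc}(u_0,h)$. If $h\le1$ and $\|U-I_k\|\le\frac12$, then, for any continuous $\eta$,*
$$\|P-\mathcal C_k\|\le C\big(hZ+\rho^{-1}\operatorname{osc}(x,h)\big),\qquad \|Q-AP\|\le CZ .$$
*The constant depends only on $k$, $m$, $b$ and a bound on $\|A\|$.*

**Lemma 4.** *Let $0\le s'\le s$, let $f\in H^{s'}$ be fixed, and put $\chi(\omega)=\min\{\omega^2,\omega^{-2}\}$. For all signs and offsets,*
$$|[f]_i|\le C\rho^{-1}\ell^{-1/q}h^{s'+1/q-1/2}\|f\|_{H^{s'}} . \tag{6}$$
*On average over the signs and the offset,*
$$\mathbb E|[f]_i|^2\le C\rho^{-2}\ell^{-1-2/q}h^{2s'+2/q}\int|\omega|^{2s'}|\hat f(\omega)|^2\chi(h\omega)\,d\omega . \tag{7}$$
*The constants depend only on $k$, $s$, $m$ and $b$.*

Summing two geometric series gives $\sum_{J\in\mathbb Z}\chi(2^{-J}\omega)\le3$. Hence, if $J$ is uniformly distributed on $L$ integers,
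$$\mathbb E\,\chi(h\omega)\le3/L\qquad\text{for every }\omega. \tag{8}$$

The complete probe, again denoted by $v$, is a sequence of independent bursts. Burst $\mu=1,2,\dots$ occupies the window $[T(1-2^{1-\mu}),\,T(1-2^{-\mu})]$, and its exponent $J$ is uniform on $\{16^\mu+1,\dots,2\cdot16^\mu\}$. The probe satisfies $\|v\|_p\le\rho T^{1/p}\max|\varphi|$, which can be made as small as desired. Let $P_\mu,Q_\mu$ be the matrices (5) of burst $\mu$.

**Theorem 1.** *Let $T,\rho>0$, $1\le p\le\infty$ and $\eta=0$. Apply $u=u_0+v$, where $u_0$ is continuous on $[0,T]$ and may be generated by feedback. For each $A\in\mathbb R^{n\times n}$, $x(0)\in\mathbb R^n$ and $d\in H^s$, the limits*
$$P_\mu\to\mathcal C_k,\qquad Q_\mu\to\begin{bmatrix}AB&\cdots&A^kB\end{bmatrix}$$
*hold*

1. *with probability one, if $s\ge s_k$;*
2. *for every value of the seed, if $s>s_k+\frac12$.*

*In either case, if $k=n$ and $(A,B)$ is controllable, then $Q_\mu P_\mu^{-1}\to A$.*

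All the data used precede time $T$. Taking $u_0=0$ and the limit as the estimate, with a default value when it does not exist, gives an exact scheme of class $L^p$. In case 2, fixing the seed makes the scheme deterministic. No bound on $A$, $x(0)$ or $d$ is needed, and $d$ need not be matched. The bandwidth of the probe is unbounded as $t\to T$; Theorem 3 below uses only one smooth burst.

## 4 Limits of Identification and Model Matching

The next theorem shows that no other scheme improves these conditions.

**Theorem 2.** *Let $T,D>0$ and $1\le k\le n$. Call $d$ admissible if it is continuous and matched, with $\|d\|_{H^s}\le D$ and $\|d\|_\infty\le D$. Consider any scheme of class $L^p$ that estimates $A^kB$, with $x(0)=0$ and $\eta=0$.*

1. *If $0\le s<s_k$, there are $A\in\mathcal A$ and an admissible $d$ for which the estimate is wrong with probability greater than $\frac14$.*
2. *If the scheme is deterministic, $p>1$ and $0\le s\le s_k+\frac12$, there are $A\in\mathcal A$ and an admissible $d$ for which the estimate is wrong.*

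*Consequently, a scheme of class $L^p$ identifying $A^kB$ exactly against $H^s$ exists if and only if $s\ge s_k$. For $p>1$, a deterministic one exists if and only if $s>s_k+\frac12$. With $k=n$, the same conditions characterize exact identification of $A$.*

In particular, for $n\ge2$ no scheme with integrable inputs is exact against all disturbances below a given positive amplitude.

The same threshold governs the MRAC objective. Let $e=x-x_m$. We say that a scheme on $[0,T+1]$ achieves *exact model matching at time $T$* if, for each $A\in\mathcal A$, initial state and $d\in H^s(0,T+1)$, with probability one,
$$\dot e=A_me+d\qquad\text{almost everywhere on }[T,T+1]. \tag{9}$$
This is the error equation obtained when the plant is known.

**Corollary 1.** *Exact model matching at time $T$ can be achieved for every continuous reference by a scheme of class $L^p$ if and only if $s\ge s_n$.*

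We now turn to measurement noise. Fix $R,\bar u>0$, and let $\mathcal A_R=\{A_m-BK^\top:|K|\le R\}$. Define
$$\mathcal R(D,\varepsilon)=\inf\ \sup\ \big(\mathbb E\|\widehat A-A\|^2\big)^{1/2}. \tag{10}$$
The infimum is over schemes that always satisfy $\|u\|_p\le\bar u$. The supremum is over $A\in\mathcal A_R$, $|x(0)|\le1$, $\|d\|_{H^s}\le D$, and continuous $\eta$ with $\|\eta\|_2\le\varepsilon$.

**Theorem 3.** *Let $1<p\le\infty$ and $s\ge0$. For $0<2\varepsilon\le D\le1$,*
$$\mathcal R(D,\varepsilon)\asymp D\psi,\qquad \psi=\begin{cases}1,&s<s_n,\\ \big(\ln(D/\varepsilon)\big)^{-1/2},&s=s_n,\\ (\varepsilon/D)^{(s-s_n)/(s+1)},&s>s_n,\end{cases}$$
*with constants independent of $D$ and $\varepsilon$. One open-loop burst attains the upper bound.*

Below the threshold, better sensors therefore cannot reduce the order of the error. In all three regimes, feedback gains at most a constant factor.

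Finally, consider the disturbance class of [5]. Let $\mathcal R_\infty(\bar d,T)$ be the quantity (10) with $p=\infty$ and $\eta=0$, and with the constraint on $d$ replaced by $\|d\|_\infty\le\bar d$.

**Theorem 4.** *For $0<T\le1$ and $0<\bar d\le T^n$,*
$$\mathcal R_\infty(\bar d,T)\asymp\bar d\,T^{-n},$$
*with constants independent of $\bar d$ and $T$.*

Under an input bound, the proportional residual sought in [5] is thus the best possible for that class, and shortening the settling time necessarily enlarges it.

## 5 Example

The second-order example of [5] has
$$A=\begin{bmatrix}0&1\\-a_0&-a_1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad A_m=\begin{bmatrix}0&1\\-7&-10\end{bmatrix},$$
with $(a_0,a_1)=(5,6)$. Here $AB=(1,-a_1)^\top$ and $A^2B=(-a_1,\,a_1^2-a_0)^\top$. In the proof of Theorem 2, the perturbation can be chosen to change only $a_1$ when $k=1$, and only $a_0$ when $k=2$. The necessary and sufficient conditions for exact identification against $H^s$ are therefore as follows.

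| Scheme | Damping $a_1$ | Stiffness $a_0$ |
|---|---|---|
| Deterministic, bounded input | $s>1$ | $s>2$ |
| Randomized, bounded input | $s\ge\frac12$ | $s\ge\frac32$ |
| Randomized, integrable input | $s\ge0$ | $s\ge1$ |

With integrable random inputs, the damping can be found exactly under every bounded measurable disturbance, whereas the stiffness cannot.

The disturbance $d(t)=(\frac12\sin50t,\ \sin50t)^\top$ simulated in [5] is smooth. By Theorem 1, an arbitrarily small deterministic probe recovers both coefficients, and hence the gain $K=(-2,-4)^\top$, at any prescribed time. It does so without knowing that the disturbance is sinusoidal.

## 6 Conclusion

For controllable single-input plants with noise-free state measurements and exogenous $H^s$ disturbances, the residual parameter error of fixed-time adaptation can be removed with $L^p$ inputs precisely when $s\ge n-1/\min\{p,2\}$. For $p>1$, randomization is worth exactly half a derivative, and the same threshold separates three regimes of sensitivity to measurement noise. The minimax rates are sharp up to constants. Their exact constants, the deterministic threshold and noise rates for $p=1$, and output-feedback identification are not settled here.

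## Appendix

### A. Proof of Lemma 3

Each $g_i$ has zero integral and $a\ge\rho$, so $|[f]_i|\le C\rho^{-1}\operatorname{osc}(f,h)$. Together with (4), this gives the bound on $U-I_k$.

By (1) and (4),
$$[x]_j=h\big(A[x]_{j-1}+B[u]_{j-1}+[d]_{j-1}\big).$$
Applying this identity $k$ times shows that column $j$ of $X-\mathcal C_k\Lambda U$ is
$$[\eta]_j+\sum_{l=1}^kh^lA^{l-1}[d]_{j-l}+h^kA^k[x]_{j-k}.$$
Its norm is at most $Ch^k(hZ+\rho^{-1}\operatorname{osc}(x,h))$. Applying the identity once shows that column $j$ of $Y-AX$ is
$$[d]_j+h^{-1}[\eta]_{j+1}-A[\eta]_j,$$
whose norm is at most $Ch^kZ$. Multiply both matrices on the right by $(\Lambda U)^{-1}$, which has norm at most $2h^{-k}$. ∎

### B. Proof of Lemma 4

Write $[f]_i=\int fG$, where $G$ is the kernel in the definition of the correlation. The supports of its terms are disjoint, so $\|G\|_2\le C/(a\sqrt{Nh})$. Moreover, $G=\widetilde G^{(m+i)}$ for a compactly supported function $\widetilde G$ with $\|\widetilde G\|_2\le Ch^{m+i}/(a\sqrt{Nh})$.

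Split $f=f_1+f_2$, where $f_1$ contains the frequencies $|\omega|\le1/h$. Since $m+i\ge s+1$,
$$\|f_1^{(m+i)}\|_2\le Ch^{s'-m-i}\|f\|_{H^{s'}},\qquad \|f_2\|_2\le Ch^{s'}\|f\|_{H^{s'}} .$$
Integrating by parts in the term containing $f_1$ gives $|[f]_i|\le Ch^{s'}\|f\|_{H^{s'}}/(a\sqrt{Nh})$. Now (3) gives (6).

For (7), let $F(t')=h^{-1}\int f(t)g_i((t-t')/h)\,dt$, so that $[f]_i=(aN)^{-1}\sum_\nu\kappa_\nu F(\tau_\nu)$. The random signs cancel the cross terms in the expected square. The points $\tau_\nu$ are uniform on disjoint intervals of length $\ell/(2N)$. Hence
$$\mathbb E|[f]_i|^2\le\frac2{a^2N\ell}\int_{\mathbb R}|F|^2\le\frac C{a^2N\ell}\int|\hat f(\omega)|^2|\hat g_i(h\omega)|^2d\omega .$$
Since $|\hat g_i(\omega)|\le C\min\{|\omega|^{s+1},|\omega|^{-1}\}$, we have $|\hat g_i(\omega)|^2\le C|\omega|^{2s'}\chi(\omega)$. Another use of (3) gives (7). ∎

### C. Proof of Theorem 1

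Let $\ell_\mu=T2^{-\mu}$, $h_\mu$, $U_\mu$ and $Z_\mu$ refer to burst $\mu$.

In case 1, apply (7) with $s'=s_k$. The powers of $h_\mu$ cancel because $2s_k+2/q=2k$. By (8) and $1+2/q\le3$,
$$\mathbb EZ_\mu^2\le C\ell_\mu^{-1-2/q}16^{-\mu}\|d\|_{H^s}^2\le C2^{-\mu}\|d\|_{H^s}^2 .$$
Thus $\sum_\mu Z_\mu^2$ has finite expectation, and $Z_\mu\to0$ almost surely.

In case 2, (6) gives, for every seed,
$$Z_\mu\le C2^\mu h_\mu^{\,s-s_k-1/2}\|d\|_{H^s}.$$
This tends to zero because $h_\mu\le T2^{-16^\mu}$.

Along each realization, $u_0$ and $x$ are uniformly continuous on $[0,T]$. Lemma 3 therefore gives $U_\mu\to I_k$, and then $P_\mu\to\mathcal C_k$ and $Q_\mu-AP_\mu\to0$. This step is pathwise, so $u_0$ may depend on the seed. If $(A,B)$ is controllable, $\mathcal C_n$ is invertible, which gives the last assertion. ∎

### D. Proofs of Theorem 2 and Corollary 1

Fix $A\in\mathcal A$. By controllability, there is a vector $\vartheta$ with $\vartheta^\top A^jB=0$ for $0\le j\le k-2$ and $\vartheta^\top A^{k-1}B=1$. For $\delta>0$, put
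$$A'=A-\delta B\vartheta^\top\in\mathcal A .$$
By induction, $(A')^jB=A^jB$ for $j<k$, and $(A')^kB=A^kB-\delta B$.

Run the scheme on $A$ with $x(0)=0$, $\eta=0$ and $d=Bd_0$. For $j<k$, the $j$th derivative of $\vartheta^\top x$ is $\vartheta^\top A^jx$. Hence
$$\vartheta^\top x=\mathcal I^kf,\qquad f=\vartheta^\top A^kx+u+d_0\in L^q . \tag{11}$$
The same pair $(x,u)$ also satisfies
$$\dot x=A'x+Bu+B\big(d_0+\delta\,\mathcal I^kf\big). \tag{12}$$
By uniqueness, it is the closed-loop solution for $A'$ with the disturbance in (12) and the same seed.

**Part 2 of Theorem 2.** Take $d_0=0$. For $1<q\le2$, Sobolev embedding gives $\mathcal I^kf\in W^{k,q}\subset H^{k+1/2-1/q}\subset H^s$, and this function is continuous. Since the scheme is deterministic, $\delta B\mathcal I^kf$ is a fixed signal, admissible for small $\delta$. The two plants produce the same data, so the estimate is wrong for at least one of them.

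For a randomized scheme, the disturbance in (12) depends on the seed and cannot be used directly. We hide it in a random disturbance. Fix $\alpha\in(\frac12,k]$ and a Brownian motion $W$ independent of $\xi$, and let
$$w=\frac d{dt}\mathcal I^\alpha W . \tag{13}$$
Almost surely $W\in C^\gamma$ for every $\gamma<\frac12$. By Lemma 1, $w$ is then continuous and belongs to $H^{s'}$ for all $s'<\alpha-\frac12$. It depends linearly and causally on $W$. For $\sigma>0$, let $\Pi$ and $\Pi'$ be the laws of the data for the plants $A$ and $A'$, when $x(0)=0$, $\eta=0$ and $d=\sigma Bw$.

**Lemma 5.** *Let $f$ be given by (11) with $d_0=\sigma w$. Suppose that $\mathcal I^{k-\alpha}f\in L^2$ almost surely and*
$$\mathbb P\big(\delta\|\mathcal I^{k-\alpha}f\|_2>\sigma/5\big)\le\tfrac1{10}. \tag{14}$$
*Then there are no disjoint events $E,E'$ with $\Pi(E)>\frac35$ and $\Pi'(E')>\frac35$.*

*Proof.* By causality, $\beta=(\delta/\sigma)\mathcal I^{k-\alpha}f$ has a version that is progressively measurable for the filtration generated by $\xi$ and $W$. Put $W'=W+\mathcal I^1\beta$. Since $\mathcal I^1\beta\in C^{1/2}$, the map (13) applies to $W'$, and
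$$\sigma\frac d{dt}\mathcal I^\alpha W'=\sigma w+\delta\,\mathcal I^kf .$$
By (12), the data generated by $A$ from $(\xi,W)$ equal the data generated by $A'$ from $(\xi,W')$. Thus $\Pi$ and $\Pi'$ are the images of the laws of $(\xi,W')$ and $(\xi,W)$ under one measurable map. By Lemma 2, their distance is at most $\frac15$. Events as in the statement would give $\Pi(E)-\Pi'(E)>\frac15$. ∎

**Part 1 of Theorem 2.** Since $s<s_k$, we can choose
$$s+\tfrac12<\alpha<k+\tfrac12-\tfrac1q .$$
Then $w$ is almost surely continuous and in $H^s$. Choose $\sigma$ so small that $\sigma Bw$ is admissible with probability at least $\frac9{10}$. Since $k-\alpha>\frac1q-\frac12$, Lemma 1 gives $\mathcal I^{k-\alpha}f\in L^2$ almost surely. The process $f$ does not depend on $\delta$, so (14) holds for small $\delta$.

Suppose that the estimate is correct with probability at least $\frac34$ for both plants and every admissible disturbance. Let $E$ and $E'$ be the disjoint events that it equals $A^kB$ and $(A')^kB$, respectively. Conditioning on $W$, which is independent of the seed, gives
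$$\min\{\Pi(E),\Pi'(E')\}\ge\tfrac34\cdot\tfrac9{10}>\tfrac35. \tag{15}$$
This contradicts Lemma 5. The characterizations now follow from Theorem 1 and the fact that $A$ determines $A^nB$. ∎

**Corollary 1.** For $A=A_m-BK^\top$, we have $\dot e=A_me+d+B(u-K^\top x-r)$. Thus (9) is equivalent to $u=K^\top x+r$ almost everywhere on $[T,T+1]$. If $s\ge s_n$, Theorem 1 supplies $K^\top=B^\top(A_m-A)/|B|^2$ at time $T$, and this control can be applied from then on.

Let $s<s_n$, and suppose that exact matching is achieved for $r\equiv1$. Repeat the proof of part 1 on $[0,T+1]$, with $k=n$ and $D<|B|$. Let $E$ be the event that, on $[T,T+1]$, $u=K^\top x+1$ almost everywhere and $\vartheta^\top x\not\equiv0$. Define $E'$ in the same way with $K+\delta\vartheta$. These events are disjoint.

For either plant, $\vartheta^\top x\equiv0$ on this interval implies, by differentiation, $\vartheta^\top A^jx\equiv0$ for $0\le j<n$. The rows $\vartheta^\top A^j$ are independent, since their product with $\mathcal C_n$ is anti-triangular with unit antidiagonal. Hence $x\equiv0$. Exact matching then forces $u=1$ and $d=-B$, which is not admissible. It follows that $\Pi(E)$ and $\Pi'(E')$ are at least $\frac9{10}$, contradicting Lemma 5. ∎

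### E. Proof of Theorem 3

**Upper bound.** Use one burst on $[0,T]$ with $k=n$, $u_0=0$ and $\rho=\bar u/(T^{1/p}\max|\varphi|)$. Then $U=I_n$. Let $\widehat A$ be the Frobenius projection of $QP^{-1}$ onto the compact convex set $\mathcal A_R$, or $A_m$ if $P$ is singular.

Over the class in (10), $\|\dot x\|_q$ and $\|\mathcal C_n^{-1}\|$ are uniformly bounded. In particular, $\operatorname{osc}(x,h)\le Ch^{1-1/q}$. By Lemma 3, there is an allowed width $h_0\le1$ such that $h\le h_0$ and $Z\le1$ imply $\|P^{-1}\|\le C$. Consequently,
$$\|\widehat A-A\|\le CZ\qquad\text{whenever }h\le h_0. \tag{16}$$
For $Z>1$, this inequality holds because $\mathcal A_R$ is bounded.

Let $h_*$ be the largest allowed width not exceeding $h_0(\varepsilon/D)^{1/(s+1)}$. For $h_*\le h\le h_0$, we have $h^{-s-1}\le CD/\varepsilon$. Apply (7) to $d$ with $s'=s$, and to $\eta$ with $s'=0$:
$$\mathbb E[Z^2\mid h]\le Ch^{2(s-s_n)}\int\Big(|\omega|^{2s}|\hat d|^2+\frac{D^2}{\varepsilon^2}|\hat\eta|^2\Big)\chi(h\omega)\,d\omega .$$
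Without the factor $\chi\le1$, the integral is at most $CD^2$.

If $s<s_n$, take $h=h_0$. If $s>s_n$, take $h=h_*$. If $s=s_n$, draw $h$ uniformly from the allowed widths in $[h_*,h_0]$ and use (8); there are at least $\log_2(D/\varepsilon)/(s+1)$ such widths. In each case $\mathbb EZ^2\le CD^2\psi^2$, and (16) gives the upper bound.

**Lower bound.** Use Appendix D with $k=n$, $A=A_m$ and $\alpha=s_n+\frac12$. Since $q>1$, we have $\alpha\in(\frac12,n]$. We first show that the data laws $\Pi$ and $\Pi'$ can be produced by a smooth disturbance together with a small measurement noise.

Freeze $W$ after time $T$. Put $\zeta=\mathcal I^\alpha W$ on $[0,\infty)$ and $\zeta=0$ for negative times, so that $\dot\zeta=w$ on $[0,T]$. The Fourier transform of $e^{-t}\zeta(t)$ is
$$(1+\mathrm i\omega)^{-\alpha-1}\int_0^Te^{-(1+\mathrm i\omega)t}\,dW(t).$$
By the Itô isometry, its mean square is at most $\frac12(1+\omega^2)^{-\alpha-1}$.

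Split $e^{-t}\zeta$ into the frequencies below and above $\Omega=(D/\varepsilon)^{1/(s+1)}$, and multiply both parts by $e^t$. On $[0,T]$ this gives $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is smooth and
$$\mathbb E\|\zeta_1\|_{H^{s+1}}^2\le C\int_0^\Omega(1+\omega)^{2(s-s_n)-1}d\omega\le C\psi^{-2}, \tag{17}$$
$$\mathbb E\|\zeta_2\|_2^2\le C\Omega^{-2(s_n+1)}\le C\psi^{-2}(\varepsilon/D)^2 . \tag{18}$$

For the plant $\tilde A\in\{A,A'\}$, choose
$$x(0)=\sigma B\zeta_1(0),\qquad d=\sigma B\dot\zeta_1,\qquad \eta(t)=\sigma B\zeta_2(t)+\sigma\int_0^te^{\tilde A(t-\tau)}\tilde AB\zeta_2(\tau)\,d\tau .$$
These quantities are independent of the seed. We have $\dot\eta=\tilde A\eta+\sigma B\dot\zeta_2$, so $y=x+\eta$ satisfies
$$\dot y=\tilde Ay+Bu+\sigma Bw,\qquad y(0)=0 .$$
By uniqueness, the data have law $\Pi$ or $\Pi'$, respectively.

Take $\sigma=c_1D\psi$ with a small constant $c_1>0$, so that $\sigma\le1$. By (17), (18) and Markov's inequality, the triple $(x(0),d,\eta)$ meets the constraints in (10) with probability at least $\frac9{10}$, uniformly for $\tilde A\in\mathcal A_R$.

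It remains to choose $\delta$. With probability at least $\frac9{10}$, $\|w\|_\infty\le C$. On that event, $\|u\|_p\le\bar u$ implies $\|f\|_q\le C$ in (11). Since $n-\alpha=\frac1q-\frac12$ and $q>1$, Lemma 1 gives $\|\mathcal I^{n-\alpha}f\|_2\le C$. Thus (14) holds and $A'\in\mathcal A_R$ for $\delta=c_2\sigma$, with a small constant $c_2>0$.

Put $\Delta=\|A-A'\|=\delta|B||\vartheta|$. The events $\|\widehat A-A\|<\Delta/2$ and $\|\widehat A-A'\|<\Delta/2$ are disjoint. By Lemma 5 and the argument of (15), some plant and some triple allowed in (10) give an error of at least $\Delta/2$ with probability greater than $\frac14$. Hence $\mathcal R(D,\varepsilon)\ge\Delta/4$, which is a constant multiple of $D\psi$. ∎

### F. Proof of Theorem 4

For the upper bound, use the estimator of Appendix E with $p=\infty$ and $h=T2^{-J}$. Since $T\le1$ and $\bar d\le1$, $\|\dot x\|_\infty$ is bounded independently of $T$. Hence (16) holds for a sufficiently large fixed $J$, with a constant independent of $T$. The definition of the correlations gives $|[d]_i|\le C\bar d$, so $Z\le C\bar dT^{-n}$.

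For the lower bound, use Appendix D with $A=A_m$ and $k=\alpha=n$, so that $w=\mathcal I^{n-1}W$. By Brownian scaling, $\|w\|_\infty\le CT^{n-1/2}$ with probability at least $\frac9{10}$. Take $\sigma=c_1\bar dT^{1/2-n}$, with $c_1$ so small that $\|\sigma Bw\|_\infty\le\bar d$ on this event. There we have $\|f\|_\infty\le C$, and therefore $\|f\|_2\le CT^{1/2}$.

Thus (14) holds for $\delta=c_2\sigma T^{-1/2}=c_1c_2\bar dT^{-n}$, with a small constant $c_2$. Since $\bar d\le T^n$, a small enough $c_2$ also ensures $A'\in\mathcal A_R$. The last paragraph of Appendix E now gives the lower bound. ∎
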